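# The Price of a Diagonal Gauge: Exact Width Thresholds for Training Morpho Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Morpho Adaptation (SaMA) trades the $GL(r)$ gauge group of LoRA for a diagonal one, with the aim of easing optimization. We ask what this trade does to the global loss landscape, for least squares with a target that the adapter can represent exactly. LoRA has no spurious local minima in this setting. We show that SaMA can have exponentially many, and we determine exactly how much widening removes them. Consider a sum of $p$ Morpho adapters with $n_1$ sufficiently large input blocks, trained on a Morpho target. The set of such sums is free of spurious local minima for all nonsingular input covariances if and only if $p>n_1/2$. Gradient flow on the factors succeeds from almost every initialization on all instances if and only if $p\ge\theta(n_1)$, for an explicit $\theta(n_1)=(2-\sqrt2)n_1+O(1)$. For narrower adapters, including SaMA itself, we find the sharp dimension-free bound on input correlations that keeps the landscape benign.

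## 1 Introduction

Low-rank adaptation (LoRA) [2] writes a weight update as $BA$, a product that is unchanged by an action of $GL(r)$. Nguyen and Tong [1] proposed SaMA, whose updates are rectangular relatives of Monarch matrices [3] called Morpho matrices. SaMA reaches rank $r^2$ with the budget of rank-$r$ LoRA, and its gauge group contains only diagonal scalings. They argue that the smaller group suits adaptive optimizers better. That argument concerns the neighborhood of a gauge orbit, and it leaves two global issues open.

**Rotations are also escape routes.** The hidden channels of LoRA can exchange roles at no cost, and its least-squares loss has no spurious local minima [4, 5]. A Morpho channel reads only one block of the input. If it learns a feature that belongs to another block, it may be unable to hand that feature over.

**Correlated inputs couple the blocks.** With white inputs, fitting a Morpho matrix splits into independent rank-one problems. This is the setting of the existing landscape theory [6, 7]. Correlated inputs cannot be whitened away, because whitening destroys the block structure.

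A sum of $p$ Morpho adapters has one copy of $GL(p)$ for each block, so $p$ controls how much gauge freedom is restored. This leads to our question:

> *How many Morpho adapters must be summed before a single Morpho target can be learned under every input distribution?*

We make three contributions. **(1)** Spurious local minima on the set of adapters disappear exactly when $p$ exceeds half the number of input blocks. We prove the exact threshold for targets of every block rank. **(2)** The factored loss, and with it gradient flow, has a second exact threshold, at about $0.586$ times the number of blocks. **(3)** At every width, we give a sharp condition on the input covariance under which all second-order critical points are optimal.

## 2 Methodology

### 2.1 Morpho matrices and their sums

Let $M=m_1m_2$ and $N=n_1n_2$. A Morpho matrix is $P_l^\top LP_rR\in\mathbb R^{M\times N}$. Here $P_l,P_r$ are perfect shuffles, $L=\operatorname{diag}(L_1,\dots,L_{m_2})$ has blocks of size $m_1\times n_1$, and $R=\operatorname{diag}(R_1,\dots,R_{n_1})$ has blocks of size $m_2\times n_2$. We absorb the scaling factor of [1] into the factors.

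After the output shuffle is undone, this matrix is an $m_2\times n_1$ grid of $m_1\times n_2$ blocks. Block $(j,k)$ is column $k$ of $L_j$ times row $j$ of $R_k$ [1, 3].

**Definition 2.1.** An adapter of *width* $p$ is a sum of $p$ Morpho matrices with independent factors. The set of these matrices is $\mathcal F_p$.

Thus $\mathcal F_p$ consists of the matrices whose blocks have rank at most $p$. Each block has its own factorization $UV^\top$ with $p$ columns, and the gauge group is $GL(p)^{n_1m_2}$. SaMA is the case $p=1$.

### 2.2 The fine-tuning problem

Fix $1\le p_*\le p$. An *instance* consists of a covariance $\Sigma\succ0$ and a target $W_*\in\mathcal F_{p_*}$. Its loss is

$$\mathcal L(W)=\tfrac12\,\mathbb E\|(W-W_*)x\|^2,\qquad \mathbb E[xx^\top]=\Sigma .$$

We write $f$ for the same loss as a function of the factors.

**Definition 2.2.** A *trap* is a local minimizer $W^0\ne W_*$ of $\mathcal L$ on $\mathcal F_p$. It is *strict* if $\mathcal L(W)\ge\mathcal L(W^0)+c\|W-W^0\|_F^2$ for some $c>0$ and all nearby $W\in\mathcal F_p$. An instance is *benign* if $f=0$ at every second-order critical point, that is, wherever $\nabla f=0$ and $\nabla^2f\succeq0$.

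A trap is a local minimum under every continuous parameterization of $\mathcal F_p$. In particular, a benign instance has no traps.

## 3 Theoretical Analysis of the Morpho Landscape

All proofs are in Appendix B.

### 3.1 The width that removes traps

We begin with an example. Let $z_k,\xi_k$, for $k\in\mathbb Z/3$, be independent standard Gaussians. Block $k$ of the input and coordinate $k$ of the desired output are

$$x_k=(z_k,\;z_{k-1}+\varepsilon\xi_k),\qquad y_k=z_{k-1}+\varepsilon\xi_k .$$

SaMA fits this exactly by sending the second coordinate of $x_k$ to output $k$. It can instead send the first coordinate of $x_k$ to output $k+1$, so that each block approximately does its neighbor's job. This is a strict trap for every $0<\varepsilon<1$ (Appendix B.2).

**Theorem 3.1 (Trap threshold).**

(a) If $2p>n_1p_*$, no instance has a trap. More precisely, every $W\in\mathcal F_p$ other than $W_*$ has a factorization that is not second-order critical.

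(b) If $2p\le n_1p_*$, $m_1\ge2p$ and $n_2\ge p+p_*$, some instance has a strict trap.

Part (a) assumes nothing about conditioning or genericity. Its escape direction is an infinitesimal rotation that several blocks carry out together. The factor $1/2$ appears because skew-symmetric matrices fill about half the dimensions of a matrix space.

**Corollary 3.2 (SaMA).** Let $p=p_*=1$ and $m_1,n_1,n_2\ge2$.

(a) Some instance has at least $2^{m_2\lfloor n_1/2\rfloor}-1$ strict traps.

(b) Initialize as in [1], with $L=0$ and Gaussian $R$ of any fixed variance. For every $\delta>0$, there is an instance on which the loss of gradient flow stays bounded away from zero with probability at least $1-\delta$.

For the $16\times16$ configuration used in [1], part (a) gives $2^{128}-1$ traps.

### 3.2 The width that makes gradient flow succeed

An optimizer cannot jump between factorizations, so the absence of traps does not ensure success. With $t_+=\max\{t,0\}$, define

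$$\theta(n)=\max_{b\in\{1,\dots,n\}}\left\{b-\frac1b\binom{(2b-n)_+}{2}\right\}.$$

The maximum is attained at some $b>n/2$, since $b=n$ gives $(n+1)/2$. In that range the expression equals $2n+1-b-n(n+1)/(2b)$. Hence $\theta(n)=(2-\sqrt2)n+O(1)$.

**Theorem 3.3 (Gradient-flow threshold).** Let $p_*=1$.

(a) If $p\ge\theta(n_1)$, every instance is benign, and gradient flow on $f$ converges to zero loss from almost every initialization.

(b) If $p<\theta(n_1)$, $m_1\ge n_1$ and $n_2>p$, then for some instance $f$ has a local minimum with positive loss. Gradient flow fails from a nonempty open set of initializations.

The two thresholds first differ at $n_1=5$. For Morpho targets and sufficiently large blocks they are as follows.

| $n_1$ | 1 | 2 | 4 | 5 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|---|---|
| Least $p$ with no traps | 1 | 2 | 3 | 3 | 5 | 9 | 17 | 33 |
| Least $p$ that is always benign | 1 | 2 | 3 | 4 | 5 | 10 | 20 | 38 |

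Between the thresholds, the bad minima that we construct contain idle blocks. These blocks output zero and read irrelevant features, so they cannot join the rotation.

**Implication.** Take $M=N$ and $n_1=m_2=r\le\sqrt N$. LoRA of rank $r^2$ contains every Morpho target, is always benign, and has $2r^2N$ parameters. SaMA represents these targets with $r$ times fewer parameters. An adapter of width $p$ has $2prN$ parameters, so excluding traps on all instances takes more than half of LoRA's budget. Making all instances benign takes a fraction $2-\sqrt2+o(1)$ of it.

### 3.3 How much correlation a narrow adapter tolerates

Let $D=\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{n_1n_1})$ be the block-diagonal part of $\Sigma$. We measure correlation between blocks by the bounds

$$\alpha D\preceq\Sigma\preceq\beta D,\qquad 0<\alpha\le1\le\beta. \tag{1}$$

**Theorem 3.4 (Correlation threshold).**

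(a) Every instance satisfying (1) is benign if
$$\frac1\alpha-\frac1\beta<2\sqrt{\frac p{p_*}} .$$

(b) If $\alpha<1<\beta$ and the reverse strict inequality holds, then for suitable dimensions some instance satisfying (1) has a strict trap.

For SaMA, the condition $\Sigma\succeq D/2$ is therefore sufficient however large the top eigenvalues are, and $1/2$ cannot be lowered. For the symmetric bounds $\alpha=1-\rho$ and $\beta=1+\rho$, the threshold is $\rho=(\sqrt5-1)/2$. The proof of (b) also shows that, as $\alpha\to0$, the loss at a trap can be arbitrarily close in ratio to the loss of the zero adapter.

## 4 Related Work

**Structured factorizations.** The rank-one block description comes from Dao et al. [3]. Blocks of higher rank are used in adapters such as GraLoRA [8], and our results apply to them. Le, Riccietti and Gribonval [6] study spurious valleys and minima of factorizations with fixed support, and Yoshizawa [7] develops a Morse theory for Monarch approximation. Both use the unweighted Frobenius loss. The least-squares theorem in the appendix of [1] requires the input data to have rank at most $n_1$.

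**Benign low-rank landscapes.** For a single low-rank matrix under a general quadratic loss, Zhang [9] and McRae and Zhang [10] obtain the sharp condition-number threshold $1+2\sqrt{p/p_*}$. Our problem has many coupled blocks and a more structured loss, so neither setting contains the other. Since $1/\alpha-1/\beta\le\beta/\alpha-1$, Theorem 3.4 covers that whole range of condition numbers, as well as arbitrarily large ones. Theorems 3.1 and 3.3 need no conditioning assumption. A threshold at half the dimension also occurs in the Burer–Monteiro method for Max-Cut [11].

**Borrowed ideas.** The distinction between minima of a matrix set and minima of its parameterization is developed in [12, 13]. Lemma A.1 is standard; compare [14]. The proof of Theorem 3.4(a) is close to analyses of hard thresholding, where the golden ratio also appears [15], and it works with the inverse operator, as does [16]. The example for Theorem 3.4(b) spreads a two-direction pattern like that of [9, 10] over many blocks.

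**Distributed estimation.** One block row of our problem is a distributed Karhunen–Loève problem, in which sensors compress correlated observations separately [17, 18]. It is known there that optimizing one sensor at a time need not reach the optimum. We know of no earlier width threshold for targets that can be fitted exactly.

## 5 Conclusion

The block structure that reduces SaMA's gauge group to diagonal scalings also creates local minima that LoRA does not have. Weak correlation between input blocks rules them out. Without such an assumption, the width must exceed $n_1/2$ to remove traps, and it must reach $\theta(n_1)$ for gradient flow to succeed almost everywhere.

**Limitations.** We treat one linear layer with squared loss, nonsingular covariance and a realizable target. The negative results are worst-case constructions, so they do not conflict with the experiments in [1]. We do not analyze Adam. Theorem 3.4 is sharp uniformly over dimensions and leaves the case of equality open.

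**Future work.** It remains to find **(i)** the gradient-flow threshold for $p_*>1$ and **(ii)** the correlation threshold for each fixed $n_1$.

## A Mathematical Notations and Tools

Matrix norms and inner products are Frobenius unless marked otherwise, and $\mathbf e_i$ is a standard basis vector. We write $n=n_1$. The loss depends on the input only through $\Sigma$, so we take $x$ to be a centered Gaussian.

**Reduction to one block row.** The loss is a sum over the $m_2$ block rows, which have disjoint parameters. It suffices to treat one row. In counterexamples, the other rows have zero target and zero adapter.

Write $x=(x_1,\dots,x_n)$. Let $X_k=U_kV_k^\top$ and $Z_k$ be the blocks of the adapter and of the target, and put

$$y=\sum_kZ_kx_k,\qquad e=y-\sum_kX_kx_k,\qquad G_k=\mathbb E[e\,x_k^\top].$$

We call the coordinates of $V_k^\top x_k$ *hidden features*. A point $(U,V)$ is critical exactly when

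$$G_kV_k=0,\qquad U_k^\top G_k=0\qquad\text{for all }k. \tag{2}$$

The first equation says that $e$ is uncorrelated with all hidden features. With $\dot X_k=\dot U_kV_k^\top+U_k\dot V_k^\top$, the Hessian form of $f$ is

$$H=\mathbb E\Big\|\sum_k\dot X_kx_k\Big\|^2-2\sum_k\langle G_k,\dot U_k\dot V_k^\top\rangle. \tag{3}$$

**Cited results.** Besides the Eckart–Young theorem, we use the following.

- *Finsler's lemma.* If a quadratic form $q_1$ is positive semidefinite and $q_2$ is positive definite on its kernel, then $tq_1+q_2$ is positive definite for all large $t$.
- *Rado's theorem* [19]. Let $E_1,\dots,E_t$ be subspaces of a finite-dimensional space $E$. If $\operatorname{codim}\sum_{i\in J}E_i\le t-|J|$ for every $J\subseteq\{1,\dots,t\}$, then some vectors $v_i\in E_i$ span $E$.
- *Analytic gradient flows.* Bounded trajectories converge to critical points [20]. The initial points that converge to a critical point with a negative Hessian eigenvalue form a null set [21]. Local minima are Lyapunov stable [22].

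**Lemma A.1.** At a second-order critical point, $G_k\ne0$ implies $\operatorname{rank}X_k=p$. If $\Sigma_{kk}=I$, then $\|G_k\|_{\rm op}\le\sigma_p(X_k)$.

*Proof.* A linear change of $x_k$ and $V_k$ reduces to $\Sigma_{kk}=I$. Suppose $G_k\ne0$, and let $(a,a')$ be its top singular pair. By (2), $U_k^\top a=0$. The direction $\dot U_k=ac^\top$, $\dot V_k=a'c'^\top$ gives

$$0\le H=\|V_kc\|^2+\|U_kc'\|^2-2\|G_k\|_{\rm op}\,c^\top c' .$$

If $U_k$ or $V_k$ had a kernel, the right side could be made negative. So $X_k$ has rank $p$. Let $(u,v)$ be its $p$-th singular pair, and take $c=U_k^\top u$ and $c'=V_k^\top v$. This gives $0\le2\sigma_p^2-2\|G_k\|_{\rm op}\sigma_p$. ∎

## B Extended Theoretical Discussion and Proofs

### B.1 Escape by rotation (Proof of Theorems 3.1(a) and 3.3(a))

#### Step 1: A direction of negative curvature

**Lemma B.1.** Let $(U,V)$ be critical. In block $k$, select $\ell_k\ge0$ columns, giving submatrices $U_k',V_k'$ with $U_k'$ of full column rank. Let $h=(V_k'^\top x_k)_k$ be the selected hidden features, and let $h''$ be the others. Let $B_k$ have $b_k\ge0$ columns, and put $w=(B_k^\top x_k)_k\in\mathbb R^b$, where $b=\sum_kb_k$. Let $\eta\in\mathbb R^d$ be a linear function of $x$. Assume:

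1. $e$ is uncorrelated with $\eta$;
2. the coordinates of $(h,w)$ are linearly independent modulo the span of those of $(h'',\eta)$;
3. for some matrix $A$, the vector $y-Aw$ is a linear function of $(h'',\eta)$.

If $b=0$, then $e=0$. If $b\ge1$ and

$$\sum_k\ell_kb_k+\binom{(b-d)_+}{2}\ge b^2, \tag{4}$$

then $H$ takes a negative value.

*Proof.* Write $w=\Phi h+\Phi''h''+K\eta+\xi$, with $\xi$ uncorrelated with $(h,h'',\eta)$. Put $U'=[U_1',\dots,U_n']$. By assumption 3, $e-A\xi$ equals $(A\Phi-U')h$ plus a linear function of $(h'',\eta)$. By (2) and assumption 1, it is uncorrelated with $(h,h'',\eta)$, so it vanishes. Together with assumption 2, this gives

$$e=A\xi,\qquad U'=A\Phi,\qquad S:=\mathbb E[\xi\xi^\top]\succ0 .$$

In particular, $e=0$ if $b=0$.

Let $b\ge1$. For $Y=\operatorname{diag}(Y_k)$ with $Y_k\in\mathbb R^{\ell_k\times b_k}$, set $T=U'Y$ and $\Omega=A^\top T$. The map $Y\mapsto T$ is injective. The columns of $T$ lie in the range of $A$, on which $A^\top$ is injective. So the matrices $\Omega$ form a space of dimension $\sum_k\ell_kb_k$. Since $U_k^\top G_k=0$,

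$$0=\mathbb E\langle e,Tw\rangle=\langle\Omega,S\rangle .$$

This space therefore lies in the hyperplane $S^\perp$, which has dimension $b^2-1$.

The skew-symmetric matrices with $\Omega K=0$ also lie in $S^\perp$. They form a space of dimension at least $\binom{(b-d)_+}{2}$. By (4), the two spaces share a nonzero element. For the corresponding $Y$,

$$T\ne0,\qquad A^\top T=-T^\top A,\qquad TK=0 .$$

Choose $\dot V_k'=B_kY_k^\top$ and $\dot U'=-T\Phi$. On the unselected columns, choose $\dot V''=0$ and $\dot U''=-T\Phi''$. The first-order change in the output is $Tw-T\Phi h-T\Phi''h''=T\xi$. Also, $\sum_k\dot U_k\dot V_k^\top x_k=-T\Phi Yw$. Hence (3) gives

$$H=\operatorname{tr}(TST^\top)+2\operatorname{tr}(A^\top T\Phi YS).$$

Since $A^\top T\Phi Y=-T^\top A\Phi Y=-T^\top T$, we obtain $H=-\operatorname{tr}(TST^\top)<0$. ∎

#### Step 2: Proof of Theorem 3.1(a)

Let $X\ne Z$. For each $k$, consider factorizations

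$$X_k=U_k[V_k',C_k]^\top,\qquad Z_k=A_k[B_k,C_k]^\top,$$

with $p$ and $p_*$ columns respectively. Choose them so that the shared part $C_k$ has as many columns as possible. If $B_k$ has $b_k$ columns, then $V_k'$ has $p-p_*+b_k$.

Suppose $b_k\ge1$. We claim that $U_k'$ has full column rank and that the columns of $[V_k',B_k]$ are independent modulo the range of $C_k$.

We may replace $V_k'$ by $V_k'\Gamma+C_k\Gamma'$ with $\Gamma$ invertible, compensating in $U_k$, and we may do the same for $B_k$. If the claim failed, these operations would produce either a zero column in one of $U_k',V_k',B_k$, or a column common to $V_k'$ and $B_k$. A vanishing rank-one term can be rewritten as $0\cdot v^\top$ for any $v$. In every case one more column could be shared, which contradicts maximality.

If this factorization is not critical, we are done. Otherwise apply Lemma B.1 with $d=0$, selecting $V_k'$ when $b_k\ge1$ and nothing when $b_k=0$. Assumption 2 follows from the claim and $\Sigma\succ0$. Assumption 3 holds because each $C_k^\top x_k$ is part of $h''$. Since $e\ne0$, we have $1\le b\le np_*$.

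By the Cauchy–Schwarz inequality,

$$\sum_k\ell_kb_k=(p-p_*)b+\sum_kb_k^2\ge b\Big(p-p_*+\frac bn\Big).$$

So (4) holds if $\varphi(b):=p-p_*+b/n-(b+1)/2$ is nonnegative. This is clear for $n=1$. For $n\ge2$, the function $\varphi$ is nonincreasing and $\varphi(np_*)=p-(np_*+1)/2\ge0$. The factorization is therefore not second-order critical. ∎

#### Step 3: Proof of Theorem 3.3(a)

Let $(U,V)$ be second-order critical, and write $Z_k=u_kv_k^\top$. Put $I=\{k:G_kv_k\ne0\}$ and $b=|I|$. For $k\in I$, Lemma A.1 shows that $U_k$ and $V_k$ have rank $p$. By (2), $v_k$ is not in the range of $V_k$.

Apply Lemma B.1, selecting all columns and taking $B_k=v_k$ for $k\in I$. For $k\notin I$, take $\ell_k=b_k=0$. Let $\eta=(v_k^\top x_k)_{k\notin I}$, so that $d=n-b$. The three assumptions hold.

If $b\ge1$, condition (4) reads $pb+\binom{(2b-n)_+}{2}\ge b^2$. This follows from $p\ge\theta(n)$ and contradicts second-order criticality. Hence $b=0$ and $e=0$.

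Along gradient flow, $X$ is bounded because the loss decreases and $\Sigma\succ0$. Each $U_k^\top U_k-V_k^\top V_k$ is constant. The identity

$$\|U_k^\top U_k\|^2+\|V_k^\top V_k\|^2=\|U_k^\top U_k-V_k^\top V_k\|^2+2\|X_k\|^2$$

then bounds the factors. By the cited results, the flow converges, and for almost every initialization its limit is second-order critical. ∎

### B.2 Constructing traps (Proof of Theorem 3.1(b) and Corollary 3.2)

#### Step 1: Reduction to a quadratic form

For a square matrix $\Omega$, put $q(\Omega)=\|\Omega\|^2+2\operatorname{tr}(\Omega^2)$.

**Lemma B.2.** Let $F=[F_1,\dots,F_s]$ be an invertible $b\times b$ matrix, where $F_k$ has $b_k$ columns. Let $U_k\in\mathbb R^{b\times p}$ have rank $p$ and satisfy $F_k^\top U_k=0$, and let $K\in\mathbb R^{b\times d}$. For $Y_k\in\mathbb R^{p\times b_k}$, put

$$\Omega(Y)=\sum_kU_kY_kF_k^\top .$$

Assume that $q(\Omega(Y))>0$ whenever $Y\ne0$ and $\Omega(Y)K=0$. Take independent standard Gaussians $z_k\in\mathbb R^p$, $\xi\in\mathbb R^b$ and $\eta\in\mathbb R^d$, and set

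$$y=\sum_kU_kz_k+\varepsilon\xi,\qquad w_k=F_k^\top(y+K\eta),\qquad x_k=(z_k,w_k).$$

For small $\varepsilon>0$, the blocks $X_k^0=[U_k,0]$ locally minimize $\frac12\mathbb E\|y-\sum_kX_kx_k\|^2$ among blocks of rank at most $p$. The minimum has quadratic growth and value $\varepsilon^2b/2$.

*Proof.* The map $(\tilde U_k,Y_k)\mapsto\tilde U_k[I,Y_k]$ is a smooth chart for the matrices of rank at most $p$ near $X_k^0$. At $X^0$ we have $e=\varepsilon\xi$ and $G_k=[0,\varepsilon^2F_k]$, so (2) holds.

For a direction $(\dot U,Y)$ in the chart, write $\Omega=\Omega(Y)$ and $J_k=\dot U_k+\Omega U_k$. The first-order change in the output is $\sum_kJ_kz_k+\varepsilon\Omega\xi+\Omega K\eta$. Moreover,

$$\sum_k\langle G_k,\dot U_k\dot V_k^\top\rangle=\varepsilon^2\sum_k\langle J_k,F_kY_k^\top\rangle-\varepsilon^2\operatorname{tr}(\Omega^2).$$

Completing the square in (3) gives

$$H=\sum_k\|J_k-\varepsilon^2F_kY_k^\top\|^2+\|\Omega K\|^2+\varepsilon^2q(\Omega)-\varepsilon^4\sum_k\|F_kY_k^\top\|^2. \tag{5}$$

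By Finsler's lemma, $\varepsilon^{-2}\|\Omega K\|^2+q(\Omega)\ge c\|Y\|^2$ for a fixed $c>0$ and all small $\varepsilon$. So $H$ is positive definite for small $\varepsilon$. ∎

The vector $(z,w,\eta)$ is an invertible linear image of $(z,\xi,\eta)$, so its covariance is nonsingular. Also,

$$y=F^{-\top}w-K\eta. \tag{6}$$

When $d=0$, the target thus has blocks of rank $b_k$, and $X^0$ is a strict trap.

The example in Section 3.1 has $F=I_3$, $U_k=\mathbf e_{k+1}$ and $d=0$. There $\operatorname{tr}(\Omega^2)=0$, and the last two terms of (5) sum to $(\varepsilon^2-\varepsilon^4)\|Y\|^2$.

**Padding.** We may append zero coordinates to $y$. We may also append independent standard Gaussian inputs, to existing blocks or as new blocks. The new loss is the old loss of the old submatrix plus a positive definite form in the new entries. Local minimality with quadratic growth is therefore preserved.

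#### Step 2: Proof of Theorem 3.1(b)

Cut the list $1,\dots,p,1,\dots,p$ into at most $n$ consecutive nonempty runs $I_k$ of length at most $p_*$. Since $p_*\le p$, each index lies in exactly two different runs. Let $E_k$ have the columns $\mathbf e_i\in\mathbb R^p$ for $i\in I_k$. Set $\Lambda=\operatorname{diag}(2,4,\dots,2^p)$, $\Delta=\operatorname{diag}(\Lambda,\Lambda^{-1})$ and $\lambda_k=kt$ with $t>0$. Define

$$U_k=\Delta\begin{pmatrix}I\\ \lambda_kI\end{pmatrix},\qquad F_k=\Delta^{-1}\begin{pmatrix}-\lambda_kE_k\\ E_k\end{pmatrix}.$$

Then $F_k^\top U_k=0$, and the $2p\times2p$ matrix $F$ is invertible because the $\lambda_k$ are distinct. With $Q_j=\sum_k\lambda_k^jY_kE_k^\top$, we have

$$\Omega(Y)=\Delta\begin{pmatrix}-Q_1&Q_0\\-Q_2&Q_1\end{pmatrix}\Delta^{-1}.$$

The map $Y\mapsto(Q_0,Q_1)$ is a bijection, as can be checked one column at a time. If $i$ lies in the runs $k$ and $k'$, then

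$$Q_2\mathbf e_i=(\lambda_k+\lambda_{k'})Q_1\mathbf e_i-\lambda_k\lambda_{k'}Q_0\mathbf e_i .$$

As $t\to0$, the quadratic form $q(\Omega)$ in the variables $(Q_0,Q_1)$ therefore converges to

$$\|\Lambda Q_0\Lambda\|^2+\sum_{i,j}(4^{i-j}+4^{j-i})(Q_1)_{ij}^2+4\sum_{i,j}(Q_1)_{ij}(Q_1)_{ji}.$$

This limit is positive definite, because $4^{i-j}+4^{j-i}>4$ for $i\ne j$. So for small $t$, Lemma B.2 applies with $d=0$. Padding gives the required dimensions. ∎

#### Step 3: Proof of Corollary 3.2

For (a), take the two-block instance from Theorem 3.1(b). Place independent copies of its input on $\lfloor n_1/2\rfloor$ disjoint pairs of blocks, padding if $n_1$ is odd. Use its target on every pair in every block row. The loss splits into $m_2\lfloor n_1/2\rfloor$ separate copies of the two-block loss, plus a positive definite form on any padded block. Each copy has at least two local minimizers with quadratic growth. All but one of the resulting combinations are strict traps.

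For (b), take an instance from Step 2. Let $\mathcal S$ be the linear space of matrices supported on the first $p$ columns of each block. It is feasible and contains the trap $X^0$. So $X^0$ is the minimizer of the strongly convex loss on $\mathcal S$.

Multiply all other input coordinates by $\tau>0$, and divide the corresponding target columns by $\tau$. Split $V_k$ into its first $p$ rows $V_k^1$ and the rest $V_k^2$. In the variables $(U,V^1,\tau V^2)$ the loss is the original one. The last variable starts at $O(\tau)$, and its velocity is multiplied by $\tau^2$. As $\tau\to0$, the trajectory thus converges on bounded time intervals to the gradient flow with the last variable fixed at zero.

In that limiting flow, $V_k^{1\top}V_k^1-U_k^\top U_k$ is constant and $U_k(0)=0$. Hence $\sigma_{\min}(V_k^1)$ never falls below its initial value, which is almost surely positive. It follows that $\|\nabla_Uf\|\ge c\|\nabla(\mathcal L|_{\mathcal S})\|$ for some $c>0$. By strong convexity, $X$ converges to $X^0$.

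Fix a small ball around $X^0$ on which quadratic growth holds. A trajectory inside this ball cannot leave once its loss is below the least feasible value on the boundary. The limiting flow reaches this state in finite time. So, for almost every initialization, the actual flow does too for all small $\tau$, and its loss stays at least $\mathcal L(X^0)>0$. The probability of this event tends to $1$ as $\tau\to0$. ∎

### B.3 Minima with idle blocks (Proof of Theorem 3.3(b))

Choose $b>n/2$ attaining $\theta(n)$. Put $g=2b-n$, $d=n-b=b-g$ and $c=b-p$. The assumption $p<\theta(n)$ says that

$$bc>\binom g2, \tag{7}$$

and in particular $c\ge1$. Let $\mathfrak n$ be the space of $b\times b$ matrices supported on $\{(i,j):i<j\le g\}$.

#### Step 1: A generic basis

For a basis $F_1,\dots,F_b$ of $\mathbb R^b$ with dual basis $a_1,\dots,a_b$, and for $J\subseteq\{1,\dots,b\}$, define

$$\mathfrak n_J=\{\Omega\in\mathfrak n:\ F_k^\top\Omega a_k=0\text{ for all }k,\ \ \Omega a_k=0\text{ for }k\in J\}.$$

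We claim that some basis satisfies

$$\dim\mathfrak n_J\le(c-1)(b-|J|)\qquad\text{for all }J. \tag{8}$$

Each of these conditions is Zariski open in $GL(b)$, so it suffices to satisfy them one at a time. If $|J|\ge g-1$, let the vectors $a_k$ with $k\in J$ include $\mathbf e_2,\dots,\mathbf e_g$. Then $\mathfrak n_J=0$.

Otherwise put $g'=g-|J|\ge2$ and $b'=b-|J|$. Let the vectors $a_k=F_k$ with $k\in J$ be $\mathbf e_{g'+1},\dots,\mathbf e_g$. This confines $\Omega$ to the strictly upper triangular $g'\times g'$ corner. We will choose the other $b'$ pairs as dual bases of the complementary coordinate space, so that the functionals $F_k^\top\Omega a_k$ have rank at least $\min\{b'-1,\binom{g'}2\}$ on that corner. This suffices. Indeed, $\binom{g'}2/b'\le\binom g2/b<c$ by (7), so

$$\dim\mathfrak n_J\le\left(\binom{g'}2-b'+1\right)_+\le(c-1)b' .$$

Only the first $g'$ coordinates $\bar F_k,\bar a_k$ of the remaining vectors matter. Number them $1,\dots,b'$, and collect them as the columns of $\bar F$ and $\bar A$. Any such matrices with $\bar A\bar F^\top=I$ extend to dual bases. To see this, append to $\bar A$ rows forming a basis of $\ker\bar F$. The resulting matrix $A$ is invertible, and the top rows of $A^{-\top}$ are $\bar F$.

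For $k\le g'$, take $\bar F_k=\mathbf e_1+\dots+\mathbf e_k$ and $\bar a_k=\mathbf e_k-\mathbf e_{k+1}$, with $\mathbf e_{g'+1}=0$. These are dual bases of $\mathbb R^{g'}$. On the matrix $\mathbf e_i\mathbf e_{i+1}^\top$, the $k$-th functional has the value $\delta_{k,i+1}-\delta_{k,i}$. So these functionals have rank at least $g'-1$. For each $k>g'$, choose a pair of coordinate vectors that raises the rank by one, or any such pair if the rank is already full.

Finally, multiply $\bar a_k$ by a small $\tau\ne0$ for $k>g'$. This does not change the rank, and $\Gamma=\sum_k\bar a_k\bar F_k^\top$ equals $I+O(\tau)$. Replace every $\bar a_k$ by $\Gamma^{-1}\bar a_k$, so that $\bar A\bar F^\top=I$. Up to nonzero scalar factors, the functionals have changed by $O(\tau)$, so their rank has not dropped. This proves (8).

#### Step 2: Making the quadratic form positive

In the dual space of $\mathfrak n_\emptyset$, let $E_k$ consist of the functionals $\Omega\mapsto v^\top\Omega a_k$ with $v\in\mathbb R^b$. The codimension of $\sum_{k\in J}E_k$ is $\dim\mathfrak n_J$. By (8), Rado's theorem applies with each $E_k$ repeated $c-1$ times. It gives $c-1$ vectors $v$ for each $k$, whose functionals together span the dual space.

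Choose $U_k$ of rank $p=b-c$, with columns orthogonal to $F_k$ and to these $c-1$ vectors. Since $\Omega(Y)a_k=U_kY_k$, the map $Y\mapsto\Omega(Y)$ is injective, and its image meets $\mathfrak n$ only in $0$.

Let $K=[\mathbf e_{g+1},\dots,\mathbf e_b]$, and let $\mathcal N$ be the space of matrices $\Omega(Y)$ with $\Omega(Y)K=0$. Write $\Omega_-$ for the strictly lower triangular part of $\Omega$. If $\Omega\in\mathcal N$ is nonzero and $\Omega_-=0$, then its diagonal is nonzero, since otherwise $\Omega\in\mathfrak n$. Hence $\operatorname{tr}(\Omega^2)>0$. By Finsler's lemma, $t^2\|\Omega_-\|^2+2\operatorname{tr}(\Omega^2)$ is positive definite on $\mathcal N$ for some $t\ge1$.

Put $\Delta=\operatorname{diag}(t,t^2,\dots,t^b)$, and replace $(U_k,F_k)$ by $(\Delta U_k,\Delta^{-1}F_k)$. This conjugates $\Omega(Y)$ by $\Delta$ and preserves the condition $\Omega K=0$. Since

$$q(\Delta\Omega\Delta^{-1})\ge t^2\|\Omega_-\|^2+2\operatorname{tr}(\Omega^2),$$

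Lemma B.2 applies with $b$ blocks and $b_k=1$. Pad these blocks to size $m_1\times n_2$.

#### Step 3: Adding the idle blocks

For $i=1,\dots,d$, let $x_{b+i}$ have last coordinate $\eta_i$ and otherwise consist of fresh independent standard Gaussians. The full covariance is nonsingular. By (6), every target block has rank one.

For $k\le b$, use the factors $U_k$ from Step 2 and $V_k=[I,0]^\top$. For $k>b$, use $U_k=0$ and $V_k=[I,0]^\top$. Let $f_0>0$ be the loss at this point.

At nearby factors, let $\delta$ be the distance of $(X_1,\dots,X_b)$ from $X^0$, and put $e'=y-\sum_{k\le b}X_kx_k$. Then $\frac12\mathbb E\|e'\|^2\ge f_0+c_0\delta^2$ for some $c_0>0$, and $\mathbb E[e'\eta^\top]=O(\delta)$. The fresh coordinates of the idle blocks are independent of $e'$.

For $k>b$, we have $X_k=\tilde U_k[I,Y_k]$ with $Y_k$ small. Because $n_2>p$, the last column of $X_k$ has norm at most $\|X_k\|\|Y_k\|$. Therefore, for a constant $C$,

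$$f\ge f_0+c_0\delta^2+\frac12\sum_{k>b}\|X_k\|^2-C\delta\sum_{k>b}\|X_k\|\|Y_k\| .$$

This is at least $f_0$ when all $Y_k$ are small, so the point is a local minimum of $f$. By Lyapunov stability, trajectories that start close enough to it keep loss at least $f_0$. ∎

### B.4 The correlation threshold (Proof of Theorem 3.4)

#### Step 1: Sufficiency

Whiten each block separately, so that $D=I$. Put $c=\frac12(1/\alpha+1/\beta)$ and $\gamma=\frac12(1/\alpha-1/\beta)$. Then $\gamma<c$ and $\|\Sigma^{-1}-cI\|_{\rm op}\le\gamma$. With $G=[G_1,\dots,G_n]$, we have $Z-X=G\Sigma^{-1}$. Hence

$$\sum_k\|X_k+cG_k-Z_k\|^2\le\gamma^2\|G\|^2. \tag{9}$$

Consider a second-order critical point and a block with $G_k\ne0$. Let $g_1\ge g_2\ge\cdots$ be the singular values of $G_k$. By (2), the nonzero singular values of $X_k+cG_k$ are those of $X_k$ together with those of $cG_k$. By Lemma A.1, $X_k$ has $p$ singular values that are at least $g_1$.

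By the Eckart–Young theorem, $\|X_k+cG_k-Z_k\|^2$ is at least the sum of the squares of all but the $p_*$ largest singular values. This sum does not increase if we lower the $p$ singular values of $X_k$ to $g_1$. The $p_*$ largest values then consist of $cg_1,\dots,cg_j$ and $p_*-j$ copies of $g_1$, for some $0\le j\le p_*$. Since $p-p_*+j\ge jp/p_*$, we get

$$\|X_k+cG_k-Z_k\|^2\ge(p-p_*+j)g_1^2+c^2\sum_{i>j}g_i^2\ge\min\{p/p_*,\,c^2\}\,\|G_k\|^2 .$$

The final bound is trivial when $G_k=0$. Since $\gamma^2<\min\{p/p_*,c^2\}$, inequality (9) forces $G=0$, and so $X=Z$. ∎

#### Step 2: A family of examples

Now choose numbers $c,\gamma$ with $\gamma>\sqrt{p/p_*}$ and $1/\beta<c-\gamma<c+\gamma<1/\alpha$. Put $\ell=p+p_*$, let $u$ be a large integer, and let $P\ge\ell u$ be prime.

Index the outputs by the *points* $o=(i,j)\in\{0,\dots,\ell-1\}\times\mathbb F_P$. Index the blocks by the *lines* $\{(i,ai+a'):0\le i<\ell\}$, where $0\le a<\ell u$ and $a'\in\mathbb F_P$. Two distinct points lie on at most one line.

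Block $k$ has one input coordinate $(k,o)$ for each point $o=(i,j)$ on its line. Call this coordinate a *signal* if $(a+i)\bmod\ell<p_*$, and a *decoy* otherwise. Each line has $p_*$ signals and $p$ decoys. Each point has $up_*$ signals and $up$ decoys.

Let $x^o$ collect the coordinates at the point $o$, and take these vectors to be independent. Let $s$ and $t$ be the unit-norm indicator vectors of the signals and the decoys at $o$. Give $x^o$ the inverse covariance

$$\Sigma_o^{-1}=I+(c-1)(ss^\top+tt^\top)-\gamma(st^\top+ts^\top).$$

Its eigenvalues are $1$ and $c\pm\gamma$, so the spectrum of $\Sigma$ is a fixed subset of $(\alpha,\beta)$. The diagonal entries of $\Sigma$ and $\Sigma^{-1}$ are $1+O(1/u)$. The matrix $D$ is diagonal, because the coordinates of a block belong to different points. Hence (1) holds for large $u$.

The target $y_o=s^\top x^o$ has blocks of rank $p_*$. Let $X^0$ be the adapter with outputs $(\gamma/c)\,t^\top x^o$. Its blocks have rank $p$, and its nonzero entries equal $\sigma=\gamma/(c\sqrt{up})$.

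#### Step 3: The adapter $X^0$ is a strict trap

Since $\Sigma_o^{-1}s=cs-\gamma t$, we have $\mathbb E[e_ox^o]=s/c$. So $G$ has the entry $\kappa=1/(c\sqrt{up_*})$ in row $o$ at each signal $(k,o)$, and zeros elsewhere. Within a block, $X_k^0$ and $G_k$ occupy disjoint rows and disjoint columns. Thus (2) holds in the chart $\tilde U_k[I,Y_k]$, where the decoys are listed first.

In this chart, $\dot X_k=[\dot U_k,U_kY_k]$. Summing over the signal points $o$ and the decoy points $o'$ of line $k$ gives

$$2\langle G_k,\dot U_k\dot V_k^\top\rangle=\frac{2\kappa}\sigma\sum_{o,o'}\dot X_{o,(k,o')}\dot X_{o',(k,o)}\le\frac\kappa\sigma\sum_{o,o'}\Big(\dot X_{o,(k,o')}^2+\dot X_{o',(k,o)}^2\Big).$$

Let $v_{oo'}$ be the part of row $o$ of $\dot X$ that multiplies $x^{o'}$. Then

$$\mathbb E\|\dot Xx\|^2=\sum_{o,o'}v_{oo'}^\top\Sigma_{o'}v_{oo'},$$

where the sum now runs over all pairs of points. Two points share at most one line, so at most one entry of each $v_{oo'}$ occurs when the preceding bound is summed over $k$. By the Cauchy–Schwarz inequality, every entry of a vector $v$ satisfies $v_k^2\le(\Sigma_{o'}^{-1})_{kk}\,v^\top\Sigma_{o'}v$. It follows that

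$$H\ge\Big(1-\frac\kappa\sigma\big(1+O(1/u)\big)\Big)\,\mathbb E\|\dot Xx\|^2 .$$

Since $\kappa/\sigma=\sqrt{p/p_*}\,/\gamma<1$, the form $H$ is positive definite in the chart for large $u$. So $X^0$ is a strict trap.

Finally, $\mathbb E e_o^2=1/c$ and $\mathbb Ey_o^2=c/(c^2-\gamma^2)$. Hence $\mathcal L(X^0)=(1-\gamma^2/c^2)\,\mathcal L(0)$. As $\alpha\to0$ we may let $c\to\infty$ with $\gamma$ fixed, which proves the last remark in Section 3.3. ∎
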